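# Sharp Approximation Rates for Latent Parameterizations on Sobolev and Besov Classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a latent parameterization, a ReLU architecture and a parameter generator are fixed for a whole function class, and only a vector of $M$ latent coordinates depends on the target. For affine generators and networks with $P$ parameter slots, Zhang (2026) obtained the sharp uniform rate $[P\min\{M,P\}]^{-\alpha/d}$ on Hölder balls of order $\alpha\le1$. His construction uses at least four exact real coordinates and exponentially large weights. We determine the sharp $L^p$ rate on every Sobolev or Besov ball of smoothness $s$ satisfying the strict embedding condition. If each of $M\ge1$ coordinates has $b$ bits and the generator has $Q\ge0$ ReLU gates, the optimal error has order
$$\min\{Mb,\ MP+Q,\ P^2\}^{-s/d}.$$
It is attained with all network parameters in $[-1,1]$. For networks of width $N$ and depth $L$ with bounded parameters, the sharp order is $\min\{Mb,\ ML\log N+Q,\ N^2L^2\log N\}^{-s/d}$. The last result also improves the known Sobolev and Besov rates for networks with no latent constraint.

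## 1 Introduction

Subspace training and hypernetworks produce the many parameters of a network from a few trainable numbers (Li et al., 2018; Ha et al., 2017). A target $f$ is represented by a latent vector $\xi_f$, and its approximation is
$$\xi_f\in\mathbb R^M\ \longmapsto\ \theta_f=\mathcal G(\xi_f)\ \longmapsto\ \Phi_{\theta_f}.$$
The generator $\mathcal G$ and the architecture $\Phi$ are chosen before $f$.

The closest earlier work is Zhang (2026), which introduced the corresponding minimax problem. It proves that affine generators and ReLU networks with $P$ slots approximate the $\alpha$-Hölder ball on $[0,1]^d$, $0<\alpha\le1$, at the sharp uniform rate $[P\min\{M,P\}]^{-\alpha/d}$, provided $M\ge4$. It leaves open the effects of finite precision, bounded weights and nonlinear generators. It does not treat higher or spatially inhomogeneous smoothness, or prescribed depth. We therefore ask:

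> What is the optimal error on a general smoothness class when the latent vector, the generator and the network each have their own budget?

The answer is
$$\min\{Mb,\ MP+Q,\ P^2\}^{-s/d}.\tag{1.1}$$
The three terms count the bits that the latent vector contains, the bits that the generator and network can read from it, and the bits that the network could use if all its parameters were free. Zhang's law is the case $b=\infty$, $Q=0$, $M\ge4$ for Hölder balls with $s\le1$ in the uniform norm.

Our contributions are as follows.

1. We prove (1.1) for all $s>0$, $M\ge1$ and $1\le p\le\infty$, on all Sobolev and Besov balls satisfying the strict embedding condition. Parameters in $[-1,1]$ suffice. The same law holds for polynomial generators of degree $\Delta$, with $Q=M\log\Delta$.
2. We prove the corresponding law for prescribed width and depth. Without a latent constraint, it improves the Sobolev and Besov rate $(N^2L^2)^{-s/d}$ of Yang (2025) to $(N^2L^2\log N)^{-s/d}$.
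3. We locate two thresholds. At the embedding endpoint, no network size gives a rate better than $M^{-s/d}$. For Zhang's modulus-of-continuity estimate on all continuous functions, the least possible latent dimension is exactly two.

For the upper bound, we reduce a B-spline expansion to a short list of sparse sets. Each set is stored as a tree of bounded height that can be searched using only prefix sums. The trees share one latent memory, arranged so that small trees are cheap to read. The lower bound combines sign-pattern and covering estimates with an averaged bump packing.

Section 2 discusses earlier work and scope. Section 3 states the results, Sections 4 and 5 prove the upper and lower bounds, and Section 6 concludes.

## 2 Related work, interpretation, and scope

### 2.1 Latent and unconstrained approximation

Before Zhang (2026), Shen et al. (2022b) counted target-dependent parameters without a separate budget for the network. Zhang et al. (2023) obtained Lipschitz rates by repeating one block of fixed size.

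When every parameter may depend on the target, the rate $P^{-2s/d}$ is due to Yarotsky (2018) for Hölder balls with $s\le1$, and to Siegel (2023a) for Sobolev and Besov balls. Shen et al. (2022a) proved the rate $(N^2L^2\log N)^{-s/d}$ for Hölder balls with $s\le1$. It was attained with bounded parameters by Ou and Bölcskei (2024) for $s=d=1$, and by Nagler (2026) for all Hölder balls.

These Hölder results do not cover smoothness measured in $L^q$ and error measured in $L^p$ with $q<p$, where approximation must be adaptive. There, the best bound known to us is $(N^2L^2)^{-s/d}$, for $q\ge1$ and without control of the weights (Yang, 2025).

### 2.2 Coding and capacity

We use several established ideas.

- Bit extraction comes from Bartlett et al. (1998, 2019). The Cantor code is that of Siegelmann and Sontag (1995).
- Nagler (2026) uses a similar code, together with rescaling, to keep parameters bounded.
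- The pairing of an affine loader with a fixed prefix decoder follows Zhang (2026).
- Searching a tree by prefix sums is due to Jacobson (1989).
- Level-dependent quantization goes back to Birman and Solomyak (1967). Siegel (2023a) combined it with sparse encoding in networks, and Suzuki (2019) used B-splines for network approximation.
- The sawtooth construction of products is from Yarotsky (2017) and Lu et al. (2021).
- Section 5 adapts the counting arguments of Goldberg and Jerrum (1995), Bartlett et al. (2019) and Zhang (2026), and the $L^p$ packing argument of Siegel (2023a). Siegel (2023b) proves a related endpoint obstruction for unconstrained networks.

The main new step is to make sparse multiscale decoding work from one shared memory, of any shape, at only a constant-factor cost in width, depth and storage.

### 2.3 Resource accounting and scope

By (1.1), $O(P)$ bits per coordinate are as useful as exact reals. A ReLU generator can improve the order only if $Q\gg MP$. At fixed depth, an affine generator with $M\le N^2$ real coordinates gives the rate $(M\log N)^{-s/d}$, so width compensates only logarithmically for a short latent vector. The obstruction $(Mb)^{-s/d}$ is the usual entropy bound (see Zhang, 2026; Mao and Xu, 2026); our result shows when it is attained.

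The precision $b$ refers to the latent vector. The forward pass is exact, the fixed coefficients of the generator are not charged, and $f\mapsto\xi_f$ is discontinuous. We do not track numerical constants.

The law (1.1) is sharp with or without a bound on the weights. For the width and depth law with *unbounded* weights, a logarithmic gap remains when $\log L\gg\log N\gg1$. That regime is open even for unconstrained networks on Hölder balls (Nagler, 2026).

## 3 Problem formulation and main results

### 3.1 Notation and model

Put $\Omega=[0,1]^d$, $\varrho(t)=\max\{t,0\}$ and $\log=\log_2$.

**Network architectures.** An architecture $\Phi$ is a fully connected ReLU network with $d$ inputs, at least one hidden layer and one affine output. It has $U_\Phi$ hidden units and $P_\Phi$ weight and bias slots, zeros included. We write $\Phi\in\operatorname{Arch}(N,L)$ if it has at most $L$ hidden layers, each with at most $N$ units.

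**Latent parameterizations.** A generator with $Q$ gates has the form
$$\mathcal G(\xi)=\mathcal A(\xi,g_1,\dots,g_Q),\qquad g_i=\varrho\bigl(\mathcal A_i(\xi,g_1,\dots,g_{i-1})\bigr),$$
where $\mathcal A$ and the scalar maps $\mathcal A_i$ are affine. This includes every ReLU hypernetwork with $Q$ hidden units. The case $Q=0$ is the affine model.

For $b\in\mathbb N^+$ let $\Xi_b=\{0,2^{-b},\dots,1-2^{-b}\}$, and let $\Xi_\infty=\mathbb R$.

**Target class and minimax error.** Let $s>0$, $0<q\le\infty$ and $1\le p\le\infty$. Except in Proposition 3.5, assume
$$s/d>1/q-1/p.\tag{3.1}$$
Fix an even integer $r\ge s+2$. With $\omega_r$ the modulus of smoothness on $\Omega$, define
$$\|f\|_{B^s_{q,\tau}}=\|f\|_q+\bigl\|\bigl(2^{js}\omega_r(f,2^{-j})_q\bigr)_{j\ge0}\bigr\|_{\ell^\tau}.$$
The target class $\mathcal K$ is any bounded subset of $B^s_{q,\infty}$ that contains a ball about zero of $B^s_{q,\tau}$ for some $0<\tau\le\infty$. By the standard embeddings, this covers the unit balls of all $B^s_{q,\tau}$, of $W^{s,q}$ for $q\ge1$, and of the Hölder spaces ($q=\infty$).

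For $B\in[1,\infty]$, set
$$\mathcal R(\Phi,\mathcal G;b,B)=\sup_{f\in\mathcal K}\ \inf\bigl\{\|f-\Phi_{\mathcal G(\xi)}\|_{L^p(\Omega)}:\ \xi\in\Xi_b^M,\ \|\mathcal G(\xi)\|_\infty\le B\bigr\}.$$
Let $\mathcal E(M,P;b,Q,B)$ be its infimum over architectures with $P_\Phi\le P$ and generators on $\mathbb R^M$ with at most $Q$ gates. Define $\mathcal E(M,N,L;b,Q,B)$ likewise, using $\Phi\in\operatorname{Arch}(N,L)$.

Unless stated otherwise, constants depend only on $d,s,p,q$ and $\mathcal K$. This includes those implied by $O$, $\lesssim$ and $\asymp$.

### 3.2 Main results

Throughout, $M\ge1$ and $Q\ge0$ are integers, $b\in\mathbb N^+\cup\{\infty\}$ and $B\in[1,\infty]$.

**Theorem 3.1 (Upper bound).** *There is a constant $N_0$ such that, for all $N,L\ge N_0$,*
$$\mathcal E(M,N,L;b,Q,1)\lesssim\min\{Mb,\ ML\log N+Q,\ N^2L^2\log N\}^{-s/d}.$$

**Theorem 3.2 (Lower bound).** *Let $\Phi\in\operatorname{Arch}(N,L)$, and put*
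$$H=\min\{U_\Phi,\ L\log(2NL),\ L\log(2NB)\}.$$
*Every generator on $\mathbb R^M$ with at most $Q$ gates satisfies*
$$\mathcal R(\Phi,\mathcal G;b,B)\gtrsim\min\{Mb,\ MH+Q,\ P_\Phi H\}^{-s/d}.$$

**Corollary 3.3 (Sharp laws).**

*(a) There is a constant $P_0$ such that, for $P\ge P_0$,*
$$\mathcal E(M,P;b,Q,B)\asymp\min\{Mb,\ MP+Q,\ P^2\}^{-s/d}.$$

*(b) Fix $\gamma\ge0$. If $N,L\ge N_0$ and $\min\{L,B\}\le N^\gamma$, then, with constants also depending on $\gamma$,*
$$\mathcal E(M,N,L;b,Q,B)\asymp\min\{Mb,\ ML\log N+Q,\ N^2L^2\log N\}^{-s/d}.$$

*(c) For polynomial generators of degree at most $\Delta\in\mathbb N^+$, part (a) holds with $M\log\Delta$ in place of $Q$.*

*Proof.* For (a), apply Theorem 3.1 with $N=N_0$ and $L$ a small constant multiple of $P$. In Theorem 3.2, use $H\le U_\Phi\le P$. For (b), note that $H\lesssim_\gamma L\log N$ and $P_\Phi\lesssim N^2L$. The changes needed for (c) are given after the proofs of the two theorems. ∎

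Taking $b=\infty$ and $Q=0$ in (a) gives $[P\min\{M,P\}]^{-s/d}$ for every $M\ge1$. One coordinate thus suffices for a fixed ball. If a single model must serve all continuous functions, the threshold is two. Here $\omega_f$ denotes the Euclidean modulus of continuity.

**Theorem 3.4 (Continuous functions).**

*(a) There are $C_d$ and $P_d$ such that, for $M\ge2$ and $P\ge P_d$, some architecture with $P_\Phi\le P$ and some affine generator $\mathcal A$ satisfy*
$$\inf_{\xi\in\mathbb R^M}\|f-\Phi_{\mathcal A(\xi)}\|_\infty\le C_d\,\omega_f\bigl([P\min\{M,P\}]^{-1/d}\bigr)\quad\text{for all }f\in C(\Omega).$$

*(b) If $M=1$, then for every architecture and affine generator there is a nonconstant affine $f$ whose approximation error is at least $\omega_f(\varepsilon)/(4\varepsilon)$ for all $0<\varepsilon\le1$. Hence (a) fails for $M=1$.*

Finally, the inequality in (3.1) must be strict.

**Proposition 3.5 (Embedding endpoint).** *Suppose $s/d=1/q-1/p$ and $\mathcal K\subset L^p$. Then $\mathcal R(\Phi,\mathcal G;b,B)\gtrsim M^{-s/d}$, uniformly over all architectures and all generators with any number of gates.*

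## 4 Constructive proof of the upper bounds

We first build a network whose parameters are affine in a *memory* $z\in[0,1]^m$. The entries of $z$ are called *words*. Section 4.6 then generates the memory from the latent vector.

### 4.1 Bounded modules and arithmetic

For integers $W\ge2$ and $T\ge1$, a *$(W,T)$-module* is a ReLU network with $O(1)$ inputs and outputs, width $O(W)$ and depth $O(T)$. Its parameters must be affine functions of $z$ with values in $[-1,1]$ on $[0,1]^m$.

To compose modules, we insert a hidden layer holding $(\varrho(y),\varrho(-y))$ for each output $y$ of the first. No parameters are multiplied, so affine dependence and the parameter bound are preserved. Such pairs also carry values through further layers. Consequently:

- any bounded number of compositions and parallel combinations of $(W,T)$-modules gives a $(W,T)$-module;
- a sum of $(W_i,T)$-modules, computed in parallel, is a $(\sum_iW_i,T)$-module;
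- a sum of $(W,T_i)$-modules, computed in sequence while carrying the input and partial sum, is a $(W,\sum_iT_i)$-module.

Below, $h$ is a positive integer.

**Lemma 4.1 (Rescaling).** *Suppose a network satisfies the definition of a $(W,T)$-module, except that its parameters are bounded by $W^{O(h)}$. Then a $(W,Th)$-module computes the same function.*

*Proof.* Let $A=W^{ch}$ bound the parameters, with $c$ a constant integer, and let $D$ be the number of affine layers. Divide the $l$th matrix by $A$ and the $l$th bias by $A^l$. By homogeneity of $\varrho$, the output is divided by $A^D$.

Now make $W$ copies of the positive and negative parts of each output. An all-ones $W\times W$ matrix multiplies such a group by $W$. Thus $chD$ further layers restore the scale. ∎

**Lemma 4.2 (Arithmetic).** *Let $4\le X\le W^{O(h)}$. Each of the following is computed by a $(W,h^2)$-module independent of $z$:*

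1. *a minimum of two numbers, or an affine function of $O(1)$ variables with coefficients bounded by $X$;*
2. *$\lfloor y\rfloor$, for $y\in[0,X]$ with fractional part at most $1-1/X$;*
3. *$\operatorname{dist}(y,\mathbb Z)$, for $y\in[0,X]$;*
4. *a fixed polynomial on a fixed bounded set, up to error $1/X$.*

*In particular, an integer in $[0,X]$ can be divided with remainder by a fixed integer in $[1,X]$.*

*Proof.* By Lemma 4.1, it suffices to use width $O(W)$, depth $O(h)$ and parameters of size $W^{O(h)}$. Part 1 is immediate. Choose $D=O(h)$ with $W^D\ge2X$.

For part 2, if $y<W^{i+1}$ satisfies the condition on the fractional part, then
$$\lfloor y/W^i\rfloor=\sum_{a=1}^{W-1}\Bigl[\varrho\bigl(X(y-aW^i)+1\bigr)-\varrho\bigl(X(y-aW^i)\bigr)\Bigr].$$
Subtract $W^i$ times this digit from $y$, successively for $i=D-1,\dots,0$. What remains is the fractional part.

For part 3, put $\sigma_a(y)=\operatorname{dist}(ay,2\mathbb Z)$ for $a\in\mathbb N^+$. This maps $[0,1]$ to itself with $a$ linear pieces, and $\sigma_a\circ\sigma_{a'}=\sigma_{aa'}$. Hence $D$ compositions of $\sigma_W$ compute
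$$\operatorname{dist}(y,\mathbb Z)=\tfrac12\sigma_{W^D}(2y/W^D).$$

For part 4, let $u(y)=y(1-y)$, and let $u_W$ be its piecewise linear interpolant at the multiples of $1/W$. On $[0,1]$,
$$u=u_W+W^{-2}u\circ\sigma_W.$$
Iterating $D$ times and dropping the remainder gives error at most $W^{-2D}$. This yields squares, then products by polarization, then any fixed polynomial. The error grows by a constant factor, which is absorbed by increasing $D$ by a constant. ∎

### 4.2 Affine loading and prefix decoding

We say that a number $y$ *carries* the bits $\nu_1,\dots,\nu_\ell$ *with tail* $t$ if
$$y=\sum_{l=1}^{\ell}2\nu_l4^{-l}+4^{-\ell}t,\qquad t\in[0,1].$$
Such a number lies in $[0,1]$ and carries every prefix of the string. Moreover,
$$\nu_1=\varrho(4y-1)-\varrho(4y-2),\qquad 4y-2\nu_1\text{ carries }\nu_2,\dots,\nu_\ell\text{ with tail }t.\tag{4.1}$$

**Lemma 4.3 (Loader).** *Let $m'\le W^2T$ and $m'\le W^{O(h)}$. Fix $m'$ words, labeled $z_0,\dots,z_{m'-1}$. Some $(W,T+h^2)$-module maps each integer $0\le a<m'$ to $z_a$.*

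*Proof.* Use Lemma 4.2 to write $a=W^2t+Wu+v$, with $0\le u,v<W$ and $0\le t<T$. Compute and carry the $2W$ indicators
$$e_i=\varrho(1-|u-i|),\qquad e_i'=\varrho(1-|v-i|),\qquad 0\le i<W.$$
At stage $\tau=0,\dots,T-1$, keep also the positive and negative parts of $t-\tau$. Add to an accumulator the $W$ units
$$\varrho\Bigl(\sum_{i=0}^{W-1}z_{W^2\tau+Wi+i'}\,e_i-(1-e'_{i'})-|t-\tau|\Bigr),\qquad 0\le i'<W,$$
where words with index at least $m'$ are replaced by zero.

Since all words lie in $[0,1]$, the unit with $(\tau,i')=(t,v)$ equals $z_a$, and all others vanish. Each word is used directly as a weight. After the initial division all parameters are $O(W)$, so Lemma 4.1 applies with $h=1$. ∎

**Lemma 4.4 (Weighted prefixes).** *Fix $\lambda_1,\dots,\lambda_\ell\in[0,1]$. Some $(W,\lceil\ell/\log W\rceil)$-module maps $(y,a)$ to $\sum_{l\le a}\lambda_l\nu_l$ whenever $y$ carries $\nu_1,\dots,\nu_\ell$ and $a\in\{0,\dots,\ell\}$.*

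*Proof.* We read $\mu=\lfloor\log W\rfloor$ bits per round, using fewer in the last round if necessary. The numbers carrying a given $\mu$-bit string form an interval. There are $2^\mu\le W$ such intervals, separated by at least $4^{-\mu}$.

On these intervals, each of $\nu_1,\dots,\nu_\mu$ agrees with a continuous piecewise linear function of $y$. Its breakpoints are interval endpoints, and its slopes are at most $W^2$ in absolute value. One layer of $2W$ hinges therefore supplies all $\mu$ bits.

Add $\sum_{l\le\mu}\lambda_l\varrho(\nu_l-\varrho(l-a))$ to an accumulator. Then replace $(y,a)$ by
$$\Bigl(4^\mu\bigl(y-\textstyle\sum_{l\le\mu}2\nu_l4^{-l}\bigr),\ a-\mu\Bigr)$$
and continue with the next coefficients. Each round has width $O(W)$, constant depth and parameters of size $W^{O(1)}$. Apply Lemma 4.1. ∎

### 4.3 Storing a sparse set

A *window* consists of a set of words and an interval of bit positions. To *fill* it is to prescribe the bits in those positions. Words are always assumed to carry bits at least up to the last position used.

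**Lemma 4.5 (Membership).** *Let $\kappa$ be a fixed positive integer. Let $R,F,m',g,w\ge1$ and $o\ge0$ be integers such that*
$$\kappa RF<\min\{m'g,2^w\},\qquad m'\le W^2T,\qquad o+w+g\lesssim T\log W,$$
*and $\max\{m',g,2^w\}\le W^{O(h)}$. Fix a window with $m'$ words and positions $o+1,\dots,o+w+g$.*

*There is a $(W,T+h^2)$-module $\chi$ with the following property. For every $S\subset\{0,\dots,RF^\kappa-1\}$ with $|S|\le R$, the window can be filled so that*
$$\chi(a)=\mathbf 1_S(a),\qquad a=0,\dots,RF^\kappa-1,$$
*regardless of the other bits and the tails.*

*Proof.* **Step 1: Compute prefix sums of a stored string.** Let $\sigma_0,\sigma_1,\dots$ be a binary string of length $\kappa RF$, padded with zeros to length $m'g$. Put $\operatorname{rk}(x)=\sum_{i<x}\sigma_i$. In word $u$ of the window, store the $w$ binary digits of $\operatorname{rk}(ug)$, followed by $\sigma_{ug},\dots,\sigma_{ug+g-1}$.

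Given an integer $0\le x\le\kappa RF$, write $x=ug+v$ with $0\le v<g$, and load word $u$. Apply Lemma 4.4 with cutoff $o+w+v$ and the following coefficients:

- zero on the first $o$ bits;
- the binary place values divided by $2^w$ on the next $w$ bits;
- $2^{-w}$ on the last $g$ bits.

Multiplying by $2^w$ gives $\operatorname{rk}(x)$. Thus $\operatorname{rk}$ is computed by a $(W,T+h^2)$-module.

**Step 2: Encode the set.** Put $S_0=\{0,\dots,R-1\}$ and
$$S_l=\{\lfloor a/F^{\kappa-l}\rfloor:a\in S\},\qquad 1\le l\le\kappa.$$
Then $|S_l|\le R$ and $S_\kappa=S$. Also, $v\in S_l$ implies $\lfloor v/F\rfloor\in S_{l-1}$. Number the elements of each $S_l$ in increasing order, starting at zero.

For $1\le l\le\kappa$, $0\le\rho<R$ and $0\le c<F$, set $\sigma_{(l-1)RF+\rho F+c}=1$ exactly when $S_{l-1}$ has an element $v$ numbered $\rho$ and $vF+c\in S_l$. The ones in the $l$th segment of $\sigma$ then list $S_l$ in increasing order.

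**Step 3: Search.** Given $a$, compute $v_l=\lfloor a/F^{\kappa-l}\rfloor$ for $0\le l\le\kappa$. Starting from $\rho_0=v_0$, compute
$$\begin{aligned}
x_l&=(l-1)RF+\rho_{l-1}F+v_l-Fv_{l-1},\\
\epsilon_l&=\operatorname{rk}(x_l+1)-\operatorname{rk}(x_l),\\
\rho_l&=\min\{\operatorname{rk}(x_l)-\operatorname{rk}((l-1)RF),\ R-1\}.
\end{aligned}$$
All arguments of $\operatorname{rk}$ are integers in $[0,\kappa RF]$.

Suppose $v_{l-1}\in S_{l-1}$ has number $\rho_{l-1}$. Then $\epsilon_l=1$ exactly when $v_l\in S_l$, and in that case $v_l$ has number $\rho_l$. By induction, $\min_l\epsilon_l=\mathbf 1_S(a)$. The search uses $3\kappa$ prefix sums and a bounded number of arithmetic modules. ∎

### 4.4 Sparse spline sums and spatial addressing

Since $\Omega$ has measure one, decreasing $q$ does not increase the Besov quasi-norm. For the upper bound we may therefore assume $q<\infty$ and $q\le p$, while retaining (3.1). Put $\vartheta=1/q-1/p$, so that $0\le\vartheta<s/d$.

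Let $\beta$ be the centered cardinal B-spline of order $r$. It is even, takes values in $[0,1]$ and vanishes outside $(-r/2,r/2)$. Define
$$\beta_{j,\iota}(x)=\prod_{l=1}^d\beta(2^jx_l-\iota_l),\qquad \mathcal I_j=\{1-r/2,\dots,2^j+r/2-1\}^d.$$
We use the following theorem of DeVore and Popov (1988, Section 5). If $0<q<\infty$ and $0<s<r-1$, every $f\in B^s_{q,\infty}(\Omega)$ has an expansion, convergent in $L^q$, with
$$f=\sum_{j\ge0}\sum_{\iota\in\mathcal I_j}c_{j,\iota}\beta_{j,\iota},\qquad \|c_j\|_{\ell^q}\lesssim2^{-j(s-d/q)}\|f\|_{B^s_{q,\infty}}.\tag{4.2}$$
Bounded overlap of the supports gives, for any coefficient vector $e$,
$$\Bigl\|\sum_\iota e_\iota\beta_{j,\iota}\Bigr\|_p\lesssim2^{-jd/p}\|e\|_{\ell^p}.\tag{4.3}$$
For $f\in\mathcal K$, level $j$ of (4.2) thus has $L^p$ norm $O(2^{-j(s-d\vartheta)})$. The series converges in $L^p$, and $\mathcal K$ is bounded in $L^p$.

**Lemma 4.6 (Reduction to sets).** *There is a constant integer $\kappa$ with the following property. For every $n\in\mathbb N^+$ there is a list of $I\lesssim\log^2(2n)$ tuples $(j_i,\zeta_i,\lambda_i,R_i,F_i)$, with $\zeta_i\in\{-2r,\dots,-1\}^d$ and $R_i,F_i\in\mathbb N^+$, such that*
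$$2^{j_i},|\lambda_i|\le(2n)^{O(1)},\qquad (2^{j_i}+2)^d\le R_iF_i^\kappa,\qquad R_iF_i\lesssim n\,i^{-6}.$$
*The list is independent of the target. For every $f\in\mathcal K$, there are sets $S_i\subset\{0,\dots,2^{j_i}\}^d$ with $|S_i|\le R_i$ and*
$$\Bigl\|f-\sum_{i=1}^I\lambda_i\sum_{a\in S_i}\beta_{j_i,\,2ra+\zeta_i}\Bigr\|_p\lesssim n^{-s/d}.\tag{4.4}$$

*Proof.* Let $J=\lfloor(\log n)/d\rfloor$. Fix $\delta$ with
$$0<\delta\le\min\{1/(2s+3),\ q/2\},\qquad (d+\delta)\vartheta<s.$$
For a level $j$, write $t=|j-J|$.

**Step 1: Quantize.** Round each $c_{j,\iota}$ toward zero to a multiple of
$$\eta_j=\begin{cases}2^{-Js-t},&j\le J,\\ 2^{-j(s-d/q)}\,2^{-(Jd-\delta t)/q},&j>J.\end{cases}$$
The error in each coefficient is at most $\min\{\eta_j,|c_{j,\iota}|\}$. By (4.3), a level $j\le J$ contributes $L^p$ error $O(2^{-Js-t})$. A level $j>J$ contributes at most a constant times
$$2^{-jd/p}\eta_j^{1-q/p}\|c_j\|_{\ell^q}^{q/p}\lesssim2^{-Js}\,2^{-t(s-(d+\delta)\vartheta)}.$$
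The total error is $O(2^{-Js})=O(n^{-s/d})$.

**Step 2: Separate binary digits.** Expand each integer $\lfloor|c_{j,\iota}|/\eta_j\rfloor$ in binary. Let $n_{j,u}$ count the indices $\iota$ whose digit of value $2^u$ is one. Then
$$n_{j,u}\le\bigl(\|c_j\|_{\ell^q}/(2^u\eta_j)\bigr)^q.$$
For $j>J$, this is $O(n2^{-\delta t-qu})$. For $j\le J$, we also have $n_{j,u}\le|\mathcal I_j|$, and so
$$n_{j,u}\lesssim n2^{-t}\min\{1,\ 2^{q((s+1)t-u)}\}.$$
If $u\le2(s+1)t$, then $t\ge\delta(t+u)$. Otherwise the last expression is at most $n2^{-t-qu/2}$. Thus, in every case and for a constant $C_1\ge1$,
$$n_{j,u}\le R:=\lfloor C_1n2^{-\delta v}\rfloor,\qquad v=t+u.$$

Pairs $(j,u)$ with $R=0$ contribute nothing, and we discard them. The remaining pairs have $v\lesssim\log(2n)$. Split each remaining index set by the sign of the coefficient and by the residue of $\iota$ modulo $2r$. Every $\iota\in\mathcal I_j$ is uniquely $2ra+\zeta$ with $\zeta\in\{-2r,\dots,-1\}^d$ and $a\in\{0,\dots,2^j\}^d$. The rounded series is therefore a sum as in (4.4), with $\lambda=\pm2^u\eta_j$. The bounds on $I$, $2^j$ and $|\lambda|$ follow from $v\lesssim\log(2n)$.

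**Step 3: Choose the branching factor.** Put
$$F=\lceil C_22^{\delta v/2}\rceil,\qquad \kappa=\lceil2(d+\delta)/\delta\rceil.$$
Since $R\ge\frac12C_1n2^{-\delta v}$, a large constant $C_2$ gives
$$RF^\kappa\ge3^dn2^{dv}\ge(2^j+2)^d,\qquad RF\lesssim n2^{-\delta v/2}.$$
List the tuples in order of increasing $v$. The $i$th tuple satisfies $i\lesssim(v+1)^2$, and hence $2^{-\delta v/2}\lesssim i^{-6}$. ∎

For $a\in\{0,\dots,2^j+1\}^d$, let $\operatorname{addr}(a)=\sum_la_l(2^j+2)^{l-1}$. This address is injective and less than $(2^j+2)^d$.

**Lemma 4.7 (Spatial addressing).** *Let $\zeta\in\{-2r,\dots,-1\}^d$, and suppose $2^j$, $|\lambda|$ and $1/\varepsilon$ are at most $W^{O(h)}$. From a $(W,T+h^2)$-module $\chi$ one can build another with the following property. Whenever $\chi\circ\operatorname{addr}=\mathbf 1_S$ on $\{0,\dots,2^j+1\}^d$ for a subset $S$ of this grid, the new module approximates $\lambda\sum_{a\in S}\beta_{j,2ra+\zeta}$ within $\varepsilon$, uniformly on $\Omega$.*

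*Proof.* Put
$$y=\frac{2^jx-\zeta}{2r}\in[0,2^j+1]^d,\qquad \psi(y)=\prod_l\beta\bigl(2r\operatorname{dist}(y_l,\mathbb Z)\bigr).$$
Let $\tilde a_l$ be the output of the floor module at $y_l+1/2$, and extend $\operatorname{addr}$ linearly to real vectors. We claim that
$$\sum_{a\in S}\beta_{j,2ra+\zeta}(x)=\min\bigl\{\psi(y),\ \varrho(\chi(\operatorname{addr}(\tilde a)))\bigr\}.$$

If $\psi(y)=0$, both sides vanish, whatever the floor module returns. If $\psi(y)>0$, each $y_l$ is within $1/4$ of an integer. The floor module is then exact, and $\tilde a$ is the nearest lattice point. Since $\psi\le1$, both sides equal $\psi(y)\mathbf 1_S(\tilde a)$.

The spline $\beta$ is a fixed linear combination of truncated powers $\varrho(\cdot-l)^{r-1}$. Parts 3 and 4 of Lemma 4.2 therefore approximate $\psi$ within $\varepsilon/(1+|\lambda|)$. Taking the minimum does not increase this error. Finally, multiply by $\lambda$. ∎

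### 4.5 Construction with a shared memory

**Proposition 4.8.** *There is a constant $C_*\in\mathbb N^+$ with the following property. Let $N\ge2$, $L\ge1$ and $n$ be integers, with*
$$\Lambda=\lfloor L\log N\rfloor,\qquad 1\le n\le N^2L\Lambda,\qquad k=\min\{n,\Lambda\},\qquad m=\lfloor n/k\rfloor.$$
*There are $\Phi\in\operatorname{Arch}(C_*N,C_*L)$ and an affine map $\mathcal A$ sending $[0,1]^m$ into $[-1,1]^{P_\Phi}$ such that every $f\in\mathcal K$ has $m$ strings of $C_*k$ bits for which*
$$\|f-\Phi_{\mathcal A(z)}\|_p\le C_*n^{-s/d}$$
*whenever the words of $z$ carry these strings, with any tails.*

*Proof.* We have $n/2\le mk\le n$ and $m\le N^2L$. Take the list from Lemma 4.6. Choose an integer $w\asymp\log(2n)$ such that $2^w>\kappa R_iF_i$ for every $i$. Then
$$I\lesssim w^2,\qquad w\lesssim\log(NL),\qquad w\lesssim k.$$
The last estimate is clear if $k=n$. If $k=\Lambda$, it follows from the second.

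**Step 1: Allocate disjoint windows.** Put
$$m_i=\lceil m/(4i^3)\rceil,\qquad g_i=\lceil C_3k/i^3\rceil,$$
with $C_3$ so large that $m_ig_i>\kappa R_iF_i$. Window $i$ will use $m_i$ words and the positions from $o_i+1$ to $\ell_i=o_i+w+g_i$.

If $m\ge2I$, then $\sum_im_i\le m/2+I\le m$. Use disjoint sets of words, with $o_i=0$.

If $m<2I$, then $n\lesssim kw^2$, and therefore $w^3\lesssim n/w^2\lesssim k$. Let window $i$ use the first $m_i$ words, and put
$$o_i=\sum_{i'>i}(w+g_{i'}).$$
The short windows thus come first and can be read without passing the long ones.

In both cases,
$$\ell_i\lesssim\min\{k,\ k/i^2+w^3\}.\tag{4.5}$$
In particular, $O(k)$ bits per word suffice. Unused bits are set to zero.

We now apply Lemmas 4.5 and 4.7 to each summand of (4.4), with accuracy $\varepsilon=n^{-s/d}/I$. Every quantity that these lemmas require to be $W^{O(h)}$ is $2^{O(w)}$.

**Step 2: Treat the case $N\ge L$.** Here $w\lesssim\log N$. For summand $i$, choose
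$$W_i=\lceil Ni^{-3/2}+\sqrt N\rceil,\qquad T=L,\qquad h=1.$$
Then $m_i\le W_i^2L$ and $2^w\le W_i^{O(1)}$. By (4.5), $\ell_i\lesssim L\log W_i$. Run the modules in parallel. The depth is $O(L)$, and the width is $O(N)$ because
$$\sum_iW_i\lesssim N+I\sqrt N\lesssim N.$$

**Step 3: Treat the case $N<L$.** Here $w\lesssim\log L$. Choose
$$W=N,\qquad T_i=\lceil L/i^2\rceil+w^3,\qquad h=w.$$
Then $m_i\le N^2T_i$. By (4.5), $\ell_i\lesssim T_i\log N$. Run the modules in sequence. The width is $O(N)$, and the depth is $O(L)$ because
$$\sum_i(T_i+h^2)\lesssim L+w^5\lesssim L.$$

In both cases, only the contents of the windows depend on $f$. The error bound follows from (4.4). ∎

### 4.6 Matching the prescribed budgets

*Proof of Theorem 3.1.* Take $N_0=2C_*$. Put $N'=\lfloor N/C_*\rfloor$, $L'=\lfloor L/C_*\rfloor$, $\Lambda=\lfloor L'\log N'\rfloor$ and
$$n=\Bigl\lfloor\min\Bigl\{\frac{Mb}{4C_*},\ \max\Bigl\{M\Lambda,\frac{Q}{2C_*}\Bigr\},\ N'^2L'\Lambda\Bigr\}\Bigr\rfloor.$$
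The minimum in the theorem is $O(n+1)$. If $n=0$, the zero network suffices. Otherwise, apply Proposition 4.8 to $(N',L',n)$.

It remains to generate $m$ words carrying $C_*k$ bits each. An element of $\Xi_b$ can carry any string of at most $b'=\lceil b/2\rceil$ bits with tail zero. If $b=\infty$, it can carry any finite string.

**Case 1: $n\le M\Lambda$.** Then $m\le M$. If $C_*k\le b'$, use one latent coordinate per word. Otherwise, cut each string into pieces of $b'$ bits. The number of pieces is
$$m\lceil C_*k/b'\rceil\le4C_*n/b\le M.$$
Store each piece in one coordinate, with tail zero. If $\xi_0,\xi_1,\dots$ hold the pieces of a string, then $\sum_i4^{-ib'}\xi_i$ carries the whole string. The generator is therefore affine.

**Case 2: $n>M\Lambda$.** Then $2C_*n\le Q$. There are at most $C_*n\le Mb'$ bits in all, so they fit into the $M$ coordinates. By (4.1), two gates per bit extract them. Each word is a linear function of the extracted bits. The generator uses at most $Q$ gates. ∎

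For Corollary 3.3(c), run this proof with $Q=M\lfloor\log\Delta\rfloor$. In Case 2, at most $\min\{b',\lfloor\log\Delta\rfloor\}$ bits per coordinate are needed. Each coordinate then takes at most $\Delta$ values. Lagrange interpolation expresses each of its bits as a polynomial of degree less than $\Delta$, so no gates are required.

### 4.7 Continuous functions with two coordinates

*Proof of Theorem 3.4(a).* Let $\mathcal K$ be the set of 1-Lipschitz functions bounded by one, and let $p=\infty$. Apply Proposition 4.8 with
$$N=2,\qquad L=\lfloor c_dP\rfloor,\qquad n=mL,\qquad m=\min\{\max\{M-2,1\},L\},$$
where $c_d>0$ is small. Write $\Psi_z$ for the resulting network, and put
$$\varepsilon=n^{-1/d}\asymp[P\min\{M,P\}]^{-1/d}.$$
By subadditivity of $\omega_f$, it suffices to obtain error $O(\omega_f(\varepsilon))$.

**Step 1: Reduce to the Lipschitz ball.** Define
$$g(x)=\min_{y\in\Omega}\{f(y)+\omega_f(\varepsilon)\|x-y\|_2/\varepsilon\}.$$
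This function has Lipschitz constant at most $\omega_f(\varepsilon)/\varepsilon$. Since $\omega_f(u)\le(1+u/\varepsilon)\omega_f(\varepsilon)$, it satisfies $f-\omega_f(\varepsilon)\le g\le f$.

Write $g=c+\eta g_0$, where $c=g(0)$, $\eta=\sqrt d\,\omega_f(\varepsilon)/\varepsilon$ and $g_0\in\mathcal K$. If $z$ carries the strings for $g_0$, then
$$\|f-c-\eta\Psi_z\|_\infty\lesssim\omega_f(\varepsilon).$$
For $M\ge3$, use $(z,c,\eta)$ as the latent vector, with $c$ as the output bias and $\pm\eta$ as the output weights.

**Step 2: Store a ratio in the tail.** Let $M=2$, so that $m=1$ and $n=L$. Put $\rho=|c|+\eta$ and $t=\eta/\rho$, with $t=0$ if $\rho=0$. Let $\nu=\mathbf 1_{\{c\ge0\}}$.

Let $z$ carry the string for $g_0$, followed by $\nu$, with tail $t$. The estimate of Step 1 still holds. Feeding $z$ in as a bias and iterating (4.1) recovers $\nu$ and $t$ with constant width and depth $O(L)$. The network can then compute
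$$c_0=2\min\{\nu,1-t\}-(1-t),\qquad\text{for which }\rho c_0=c.$$

With $E=\lceil1/\varepsilon\rceil\le L$, define
$$\pi(t,y)=-t+\frac1E\sum_{i=-E}^{E-1}\min\{t,\varrho(Ey-i)\}.$$
The summands with $i\le Ey-1$ equal $t$, and those with $i\ge Ey$ vanish. At most one other summand remains, and it lies in $[0,t]$. Hence $|\pi(t,y)-t\bar y|\le t/E$, where $\bar y$ is $y$ clipped to $[-1,1]$. Clipping $\Psi_z$ does not increase its distance from $g_0$. Therefore
$$\bigl\|f-\rho\,[c_0+\pi(t,\Psi_z)]\bigr\|_\infty\lesssim\omega_f(\varepsilon).$$
Compute the sum in $\pi$ sequentially, and use $\pm\rho$ as the output weights. All parameters are affine in $(z,\rho)$.

In both steps the width is $O(1)$ and the depth is $O(L)$. Thus $P_\Phi\le P$ when $c_d$ is small enough. ∎

## 5 Proof of the lower bounds

### 5.1 Capacity of generated families

For $\mathcal F\subset C(\Omega)$, let $\Pi_{\mathcal F}(n)$ be the maximum, over $x_1,\dots,x_n\in\Omega$ and $t\in\mathbb R$, of the number of vectors $(\mathbf 1_{\{g(x_i)>t\}})_{i\le n}$ with $g\in\mathcal F$.

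We use the following form of the theorem of Warren (1968); see Bartlett et al. (2019, Lemma 17). If $n\ge\mu$ polynomials $p_i$ in $\mu$ variables have degree at most $D\ge1$, then the vector $(\mathbf 1_{\{p_i>0\}})_{i\le n}$ takes at most $(4eDn/\mu)^\mu$ values.

**Lemma 5.1 (Capacity).** *Let $\Phi\in\operatorname{Arch}(N,L)$, and let $\mathcal F$ be the family generated by a polynomial map on $\mathbb R^\mu$ of degree at most $\Delta\ge1$. Let $n\ge\mu$.*

1. *We have $\log\Pi_{\mathcal F}(n)\le\mu\log(n/\mu)+O(\mu(U_\Phi+\log\Delta))$.*
2. *If $\Delta=1$, then $\log\Pi_{\mathcal F}(n)\le\mu(L+1)\log(4e(L+1)Nn/\mu)$.*
3. *If $\Delta=1$, $1\le B<\infty$ and $0<\varepsilon\le1$, the members of $\mathcal F$ with parameters bounded by $B$ have a uniform $\varepsilon$-net $\mathcal N$ with $\log|\mathcal N|\lesssim\mu(L\log(2NB)+\log(1/\varepsilon))$.*

*Proof.* Fix an input and an activation pattern. Every formal preactivation, and the formal output minus $t$, is then a polynomial of degree at most $\Delta(U_\Phi+1)$ in the latent vector. Over all inputs and patterns there are $n(U_\Phi+1)2^{U_\Phi}$ such polynomials. Their signs determine the actual patterns, layer by layer, and then the labels. Warren's bound gives part 1.

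For part 2, fix the patterns of the first $l-1$ layers at all $n$ inputs. Layer $l$ is then governed by at most $Nn$ polynomials of degree at most $L+1$. It therefore has at most $(4e(L+1)Nn/\mu)^\mu$ possible patterns. Multiply over the hidden layers and the output.

For part 3, put $A=(N+d+1)B$. By induction, the activations in layer $l$ are bounded by $A^l$ on $\Omega$. Likewise, two parameter vectors bounded by $B$, at sup-distance at most $\eta$, give activations differing by at most $lA^l\eta$.

Take $\eta=\varepsilon/((L+1)A^{L+1})$. The admissible parameters form a set of diameter at most $2B$ in an affine space of dimension at most $\mu$. By comparing volumes in that space, a maximal $\eta$-separated subset has at most $(1+4B/\eta)^\mu$ points. It gives the required net. ∎

### 5.2 From approximation to sign patterns

Fix a smooth function $\phi$ supported in $(0,1)^d$ and equal to one on $Y=[1/4,3/4]^d$. For $K\in\mathbb N^+$ and a vector $v$ indexed by $\{0,\dots,K-1\}^d$, put
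$$\phi_v(x)=\sum_av_a\phi(Kx-a).$$
For steps of length at most $t\le1/K$, the $r$th difference of summand $a$ is $O(|v_a|(Kt)^r)$. These differences have supports of measure $O(K^{-d})$ with bounded overlap. Using the trivial bound for $t>1/K$, we get
$$\omega_r(\phi_v,t)_q\lesssim K^{-d/q}\|v\|_{\ell^q}\min\{1,(Kt)^r\}.$$
Consequently,
$$\|\phi_v\|_{B^s_{q,\tau}}\lesssim K^{s-d/q}\|v\|_{\ell^q}.\tag{5.1}$$

**Lemma 5.2 (Averaged bump packing).** *There is $c_0\in(0,1)$ with the following property. If every $f\in\mathcal K$ is within $L^1$ distance $c_0K^{-s}$ of some member of $\mathcal F\subset C(\Omega)$, then $\Pi_{\mathcal F}(n)\ge\frac12e^{n/8}$ for $n=K^d$.*

*Proof.* By (5.1), there is $c_1\in(0,1)$ such that $f_v=c_1K^{-s}\phi_v$ belongs to $\mathcal K$ for all $v\in\{-1,1\}^n$. Let $g_v\in\mathcal F$ approximate $f_v$. For $y\in Y$, let $D(v,y)$ count the indices $a$ for which
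$$\mathbf 1_{\{g_v((a+y)/K)>0\}}\ne\mathbf 1_{\{v_a>0\}}.$$
Each such index forces a pointwise error of at least $c_1K^{-s}$. Hence
$$\|f_v-g_v\|_1\ge c_1K^{-s}n^{-1}\int_YD(v,y)\,dy.$$

With $c_0=c_12^{-d}/8$, the average of $D$ over $v$ and $y$ is at most $n/8$. So for some $y$, at least half of all $v$ satisfy $D(v,y)\le n/4$. By Hoeffding's inequality, a Hamming ball of radius $n/4$ contains at most $2^ne^{-n/8}$ vectors. At least $\frac12e^{n/8}$ label vectors must therefore occur at the points $(a+y)/K$. ∎

### 5.3 Completion of the minimax lower bound

*Proof of Theorem 3.2.* Put $V=\min\{Mb,MH+Q,P_\Phi H\}\ge1$. For a large constant $A_0$, set
$$K=\lceil(A_0V)^{1/d}\rceil,\qquad n=K^d=AV,\qquad \varepsilon=c_0K^{-s}/2.$$
Then $A_0\le A\le2^dA_0$.

Suppose $\mathcal R(\Phi,\mathcal G;b,B)<\varepsilon$. Both the admissible family and any uniform $\varepsilon$-net for it satisfy the hypothesis of Lemma 5.2. We show that one of them, call it $\mathcal F$, satisfies
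$$\log\Pi_{\mathcal F}(n)\le CV\log(2A),\tag{5.2}$$
with $C$ independent of $A_0$.

If $V=Mb$, the admissible family has at most $2^V$ members, and (5.2) holds.

Otherwise $V=\mu H+Q'$, where $(\mu,Q')$ is $(M,Q)$ or $(P_\Phi,0)$. The generated parameters lie in at most $2^{Q'}$ affine images of $\mathbb R^\mu$. In the first case, this follows by fixing the activation pattern of the generator; in the second, use the identity map. We apply Lemma 5.1 to each image and add $Q'$ to the logarithm. There are three cases.

- If $H=U_\Phi$, use part 1 and $\mu\log(V/\mu)\le V$.
- If $H=L\log(2NL)$, then $V\le P_\Phi H\lesssim N^2LH$ gives $\log V\lesssim\log(2NL)$. Part 2 then gives the bound $Q'+O(\mu H+\mu L\log A)$.
- If $H=L\log(2NB)$, the same inequality gives $\log V\lesssim H$. Thus $\log(1/\varepsilon)\lesssim H+\log A$, and we use the nets from part 3.

This proves (5.2). Lemma 5.2 now implies $AV/8-1\le CV\log(2A)$, which is false for large $A_0$. Hence $\mathcal R\ge\varepsilon\gtrsim V^{-s/d}$. ∎

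For Corollary 3.3(c), take $V=\min\{Mb,\ M(U_\Phi+\log\Delta),\ P_\Phi U_\Phi\}$. Counting codes, or applying part 1 of Lemma 5.1 to the generator or the identity map, again gives (5.2).

### 5.4 The two threshold cases

*Proof of Proposition 3.5.* Put $k=4M$ and $n=K^d\ge k$. Let $v$ range over the vectors in $\{0,1\}^n$ with exactly $k$ ones. Since $s-d/q=-d/p$, (5.1) shows that
$$f_v=\lambda\phi_v\in\mathcal K,\qquad \lambda=c_1k^{-1/q}K^{d/p},$$
for a small constant $c_1$.

Suppose $\mathcal R<c_2k^{-s/d}$, and choose approximants $g_v$ from the generated family $\mathcal F$. Define $D(v,y)$ as in Lemma 5.2, but threshold $g_v$ at $\lambda/2$. Each mismatch forces a pointwise error of at least $\lambda/2$. For $p<\infty$, this gives
$$\int_YD(v,y)\,dy\le(2c_2/c_1)^pk.$$
For $p=\infty$, we have $D=0$ as soon as $c_2<c_1/2$.

If $c_2$ is small, there is therefore a $y$ for which at least half of the vectors $v$ satisfy $D(v,y)\le k/4=M$. Thus
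$$\Pi_{\mathcal F}(n)\ge\tfrac12\binom n{4M}(n+1)^{-M}.$$
Now let $K\to\infty$, keeping $M$, $\Phi$ and $\mathcal G$ fixed. The right side grows like $n^{3M}$. Part 1 of Lemma 5.1, applied to the finitely many affine pieces of $\mathcal G$, bounds the left side by a fixed multiple of $n^M$. This is a contradiction. ∎

*Proof of Theorem 3.4(b).* Let $e_1$ be the first coordinate vector. For $\xi\in\mathbb R$, put
$$u(\xi)=\Phi_{\mathcal A(\xi)}(0),\qquad v(\xi)=\Phi_{\mathcal A(\xi)}(e_1)-u(\xi).$$
There are finitely many activation patterns, and on each of them $u$ and $v$ are polynomials in $\xi$. Any two univariate polynomials are algebraically dependent. Hence some nonzero polynomial vanishes at every pair $(u(\xi),v(\xi))$. Write it as $v^lZ(u,v)$ with $Z(\cdot,0)\not\equiv0$, and choose $c$ with $Z(c,0)\ne0$.

Let $f(x)=c+\eta x_1$ with $\eta>0$. An approximant with error at most $\eta/4$ would have
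$$|u-c|\le\eta/4,\qquad \eta/2\le v\le3\eta/2.$$
For small $\eta$, this implies $v^lZ(u,v)\ne0$, a contradiction. The error is therefore at least $\eta/4$. Since $\omega_f(\varepsilon)=\eta\varepsilon$ for $\varepsilon\le1$, the claim follows. ∎

## 6 Conclusion

Under the strict embedding condition, the optimal error of a latent parameterization on a Sobolev or Besov ball has order $\min\{Mb,MP+Q,P^2\}^{-s/d}$. This holds from $M=1$ onward and is attained with bounded network parameters. It extends Zhang's affine law to arbitrary smoothness and all $L^p$ norms. It also answers his questions on latent precision and bounded weights, and his question on nonlinear generators for the ReLU and polynomial cases.

Two problems remain. One is the logarithmic gap for unbounded weights when $\log L\gg\log N\gg1$. The other is the sharp rate when the encoder must be stable or the forward pass is rounded.
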